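# Which propensity score weights balance covariates exactly? A classification for two-arm and multi-arm trials

Claude

*Autonomous unpublished manuscript*

**Summary.** In a two-arm trial, overlap weights from a logistic propensity score model equalize the covariate means of the arms exactly. We ask which other combinations of model, fitting criterion and weights do so. We give a complete local classification when there are at least two continuous covariates and as many parameters as balance equations. Within this class, two arms allow an arbitrary link function, whereas three or more arms are rigid. Maximum likelihood then forces a linear probability model, up to a fixed offset and scale. A multinomial logistic model, fitted by any regular loss, forces a geometric-mean tilting function, which excludes the generalized overlap weights. We also compute the large-sample variance for smooth tilting functions and a fixed number of covariates. Contrary to a published claim, two-arm overlap weighting is efficient for all outcome distributions only under 1:1 allocation. Finally, we construct recentered overlap weights that are bounded, exactly balancing and efficient for any number of arms and any allocation. They solve equations that have a unique root with probability tending to one.

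## 1 Introduction

Randomization balances baseline covariates on average, but any single trial shows some imbalance. Adjusting for it improves precision. The usual benchmark is the analysis of covariance (ANCOVA) with treatment-by-covariate interactions, which is never asymptotically worse than the unadjusted comparison [1–3]. Inverse probability weighting (IPW) by an estimated propensity score attains the same variance, and its weights are computed without the outcomes [4,5].

Zeng, Li, Wang and Li [6] recommended overlap weighting (OW) instead. Their main reason is an identity of Li, Morgan and Zaslavsky [7]: if the propensity score is fitted by logistic regression, the weighted covariate means of the two arms coincide. They suggested carrying the method to multi-arm trials through the generalized overlap weights [8]. These do not balance exactly under the usual multinomial logistic fit (Section 5 gives an example). It is natural to ask whether some other model, criterion or weight restores the identity.

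Many constructions are known to give exact balance. One can estimate the propensity score from the balance equations [9]. For two arms, Zhao [10] showed how to tailor a loss function to a given link and weighting scheme. Calibration methods impose balance as a constraint, and their duals are loss minimizations [11,12]. Recent examples include stable balancing weights for trials [13] and overlap calibration weights [14]. These works supply sufficient conditions. We know of no converse that says which fitted propensity scores can balance exactly.

In this paper we prove such a converse. Section 2 shows that exact balance is a linear condition on the estimating equations. Section 3 solves this condition, for at least two continuous covariates and the smallest possible number of parameters, and shows that OW has no direct analogue with three or more arms. Section 4 determines which schemes are efficient, corrects the efficiency statements of [6] for unequal allocation, and introduces the recentered overlap weights. Section 5 gives numerical illustrations. All proofs are in the Appendix.

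## 2 Propensity score weighting and exact balance

### 2.1 Weighting schemes

Patient $i=1,\dots,N$ has covariates $X_i$, arm $Z_i\in\{1,\dots,K\}$ and outcome $Y_i=Y_i(Z_i)$. In Sections 2 and 3 the covariates range over a nonempty open set $\mathcal X\subset\mathbb R^p$. We write $\tilde x=(1,x^T)^T$.

A *weighting scheme* has three parts:

- a working model $e_k(x;\theta)>0$ with $\sum_k e_k=1$;
- a loss $\ell(x,k;\theta)$;
- weights $w_k(x;\theta)>0$.

The parameter ranges over a connected open set $\Theta\subset\mathbb R^m$. For each $x$, all three parts are $C^\infty$ in $\theta$. We do not assume that they depend on $x$ through linear predictors. We require the loss to identify the model, in the following sense.

**(S1)** $\sum_k e_k(x;\theta)\nabla_\theta\ell(x,k;\theta)=0$ for all $x$ and $\theta$.

**(S2)** For each $\theta$ there is a finite set $S\subset\mathcal X$ such that $\sum_{x\in S}\sum_k e_k(x;\theta)\nabla^2_\theta\ell(x,k;\theta)$ is positive definite.

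Maximum likelihood is the case $\ell=-\log e_k$. There (S1) is automatic and (S2) says that the Fisher information is nonsingular.

A *fit* $\hat\theta$ is a stationary point of $\sum_i\ell(X_i,Z_i;\theta)$ with positive definite Hessian. The mean $\mu_k=E\{Y(k)\}$ is estimated by

$$
\hat\mu_k=\frac{\sum_{i:Z_i=k}w_k(X_i;\hat\theta)Y_i}{\sum_{i:Z_i=k}w_k(X_i;\hat\theta)}. \tag{1}
$$

Multiplying $w_k$ by a positive factor that depends only on $k$ and $\theta$ leaves (1) unchanged. We identify such weights and use $\propto$ for equality up to such factors.

The *balancing weights* of [7,8] have the form $w_k\propto h/e_k$ for a tilting function $h(x;\theta)$. Usually $h=H(e)$ depends only on the propensity scores. IPW has $H=1$. The generalized overlap weights have $H(e)=(\sum_k1/e_k)^{-1}$, which is $e_1e_2$ for two arms.

### 2.2 Exact balance

We call a scheme *exactly balancing* if, for every finite sample with no empty arm and every fit, replacing $Y_i$ by $X_i$ in (1) gives the same vector in all arms.

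**Proposition 1** (Balance and the estimating equations). *A scheme is exactly balancing if and only if, for each $\theta$, the following two conditions hold.*

*(a) $w_k\propto h/e_k$ for some positive function $h$.*

*(b) Whenever $u_1,\dots,u_K\in\mathbb R^{p+1}$ sum to zero, the function $(x,k)\mapsto h(x;\theta)\,\tilde x^Tu_k/e_k(x;\theta)$ is a linear combination of the components of $\nabla_\theta\ell(x,k;\theta)$.*

*In particular, exact balance requires $m\ge(K-1)(p+1)$.*

Thus the form of the balancing weights is itself a consequence of exact balance. We call a scheme *minimal* if $m=(K-1)(p+1)$. This is the number of parameters of a main-effects logistic, multinomial logistic or sequential logistic model. Models with fewer parameters, such as the proportional odds model for $K\ge3$, cannot balance exactly.

## 3 Classification of exactly balancing schemes

### 3.1 The general form

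**Proposition 2** (Structure of exact balance). *Let $p\ge2$. A minimal scheme is exactly balancing if and only if each $\theta$ has a neighborhood with coordinates $\beta_1,\dots,\beta_K\in\mathbb R^{p+1}$, $\sum_k\beta_k=0$, in which*

$$
\ell(x,k;\theta)=L_{k,x}(\tilde x^T\beta_k),\qquad w_k(x;\theta)\propto L'_{k,x}(\tilde x^T\beta_k), \tag{2}
$$

*for smooth functions $L_{k,x}$ of one variable with $L'_{k,x}>0$.*

Losses of the form (2) are familiar as duals of calibration problems, and it is elementary that they give balance. The content of Proposition 2 is that there are no others. Whatever model one starts from, exact balance creates one linear predictor per arm, and each patient's loss involves only the predictor of that patient's own arm.

With two arms the predictors are negatives of each other, so this is a mild restriction. With three or more arms, any two predictors can be varied independently. The next two results exploit this difference.

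### 3.2 Maximum likelihood

**Proposition 3** (Exact balance by maximum likelihood). *Let $\ell=-\log e_k$. In (a) and (b), let the scheme be minimal and $p\ge2$.*

*(a) For $K=2$, the scheme is exactly balancing if and only if, in suitable local coordinates $\beta$,*

$$
e_1=F_x(\tilde x^T\beta),\qquad w_k\propto F_x'(\tilde x^T\beta)/e_k,
$$

*with $F_x'>0$. For a model $e_1=F(\tilde x^T\theta)$ with $F'>0$, the only exactly balancing weights have $H(e)\propto F'\{F^{-1}(e_1)\}$.*

*(b) For $K\ge3$, the scheme is exactly balancing if and only if there are a positive function $h_0$, a point $\theta_0$ and vectors $B_k(\theta)$ with $\sum_kB_k=0$ such that*

$$
e_k(x;\theta)=e_k(x;\theta_0)+h_0(x)\,\tilde x^TB_k(\theta),\qquad w_k\propto h_0/e_k. \tag{3}
$$

*Suppose also that $e=G(B\tilde x)$ for a smooth link $G$, with $\theta=B$, and that $\Theta$ contains a matrix with zero slopes. Then the model is a linear probability model and the weights are those of IPW.*

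*(c) For $K\ge3$ and $p\ge1$, consider the multinomial logistic model whose log odds range over a finite-dimensional space of functions containing the affine ones. No choice of weights makes it exactly balancing.*

Part (a) places OW in a large family, with one member for each link. By part (b), this family collapses when a third arm is added. The tilting function can no longer respond to the fitted scores, and it was this response that kept the overlap weights bounded. The surviving scheme is essentially empirical likelihood weighting, whose balance property is known [15]. Part (c) does not assume minimality. It shows that adding splines or interactions to the usual model does not help.

### 3.3 The multinomial logistic model with an arbitrary loss

For two arms, one may keep the logistic model and obtain any smooth $H$ by changing the loss [10]. This freedom also disappears.

**Proposition 4** (Exact balance in the multinomial logistic model). *Let $K\ge3$ and $p\ge2$. Let $e_k=\exp(\tilde x^Tb_k)/\sum_j\exp(\tilde x^Tb_j)$, with $b_K=0$ and the other coefficients unrestricted.*

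*(a) If a scheme with this model is exactly balancing, then*

$$
h(x;\theta)\propto h_0(x)\prod_k e_k(x;\theta)^{c_k}
$$

*for a positive function $h_0$ and constants with $\sum_kc_k=1$.*

*(b) If moreover $h=H(e)$, then $H(e)\propto\prod_ke_k^{c_k}$. In particular, the weights $H(e)/e_k$ cannot all be bounded on the simplex, and no loss makes the generalized overlap weights exactly balancing.*

*(c) Conversely, if all $c_k>0$ and $\sum_kc_k=1$, the convex loss $\ell(x,k;\theta)=c_k\,e_k^{-1}\prod_je_j^{c_j}$ gives exact balance with this $H$.*

For $c_k=1/K$, the loss in (c) is the multi-class exponential loss of boosting [16]. Its weights are those of entropy balancing [11] with a common target left free.

## 4 Efficiency considerations

### 4.1 The large-sample variance

Now let the vectors $(X_i,Y_i(1),\dots,Y_i(K))$ be independent and identically distributed with finite second moments. Let $p$ be fixed and $\Sigma=\operatorname{Var}(X)$ be nonsingular. Arms are assigned independently of these vectors and of each other, with $\Pr(Z_i=k)=r_k>0$. Let $s_k$ and $\sigma_k^2$ be the slope vector and residual variance of the linear projection of $Y(k)$ on $X$.

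We consider fitted scores $\hat e(x)=G(\hat B\tilde x)$ satisfying three conditions.

1. The link $G$ is smooth near a point $\eta_0\in\mathbb R^{K-1}$, with $G(\eta_0)=r$ and derivative of rank $K-1$.
2. The estimate solves $\sum_i\psi(\hat B\tilde X_i,Z_i)\tilde X_i^T=0$. Here $\psi$ is smooth, $\sum_kG_k(\eta)\psi(\eta,k)=0$ for all $\eta$, and the vectors $\psi(\eta_0,k)$ span $\mathbb R^{K-1}$.
3. $\hat B-B_0=O_p(N^{-1/2})$, where $B_0\tilde x\equiv\eta_0$.

Both likelihood equations and balance equations have the form in condition 2. For a smooth positive $H$, define $c=(c_1,\dots,c_K)$ by

$$
\sum_kc_k=1,\qquad \frac{d}{dt}\log H(r+tu)\Big|_{t=0}=\sum_k\frac{c_ku_k}{r_k}\quad\text{whenever }\sum_ku_k=0 .
$$

For $H=\prod_k e_k^{c_k}$ this recovers the exponents.

**Proposition 5** (Variance of balancing weights). *Use weights $H(\hat e)/\hat e_k$ in (1), and let $k\ne l$.*

*(a) $\sqrt N\{\hat\mu_k-\hat\mu_l-(\mu_k-\mu_l)\}$ is asymptotically normal with mean zero and variance*

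$$
\frac{\sigma_k^2}{r_k}+\frac{\sigma_l^2}{r_l}+\varphi\,(s_k-s_l)^T\Sigma(s_k-s_l),\qquad
\varphi=\sum_j\frac{c_j^2}{r_j}=1+\sum_j\frac{(c_j-r_j)^2}{r_j}. \tag{4}
$$

*(b) The largest ratio of (4) to the variance of the unadjusted estimator, over all outcome distributions, is $\max\{1,(r_k+r_l)\varphi\}$.*

Interacted ANCOVA has variance (4) with $\varphi=1$ [1–3]. We call a scheme *efficient* if it attains this value for every outcome distribution. By (4), this happens exactly when $c=r$, that is, when $H$ is stationary at the allocation probabilities.

The generalized overlap weights have $c_k\propto1/r_k$, so they are efficient only under equal allocation. For two arms,

$$
\varphi=\frac1{r_1r_2}-3 .
$$

This is the variance of ANCOVA *without* interactions, which is known to be sometimes worse than no adjustment [17,18].

Propositions 1(b), 1(c) and 2 of [6] assert, for general allocation, that OW and all smooth balancing weights match interacted ANCOVA and never lose from added covariates. These assertions therefore need a qualification. For a counterexample, take $\operatorname{Var}(X)=1$, $r_1=0.7$, $Y(1)=0.7X$ and $Y(2)=-0.3X$. The unadjusted estimator, IPW and interacted ANCOVA all have asymptotic variance 1, while OW has $37/21$. The efficiency claim for OW remains correct under 1:1 allocation, or when $s_1=s_2$.

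Combining Proposition 5 with Section 3 identifies the efficient members of each family.

- For two arms and maximum likelihood with link $F$, the exactly balancing scheme is efficient if and only if $F''\{F^{-1}(r_1)\}=0$.
- For $K\ge3$ and $p\ge2$ in the multinomial logistic model, exactly one tilting function $H(e)$ is efficient and can be balanced by a loss. It is $\prod_ke_k^{r_k}$.

### 4.2 Recentered overlap weights

Proposition 4 concerns estimates obtained by minimizing a loss. If that requirement is dropped, the other properties can be had together. Define

$$
H_r(e)=\Big(\sum_k r_k^2/e_k\Big)^{-1}.
$$

This function has $c=r$, and under equal allocation it gives the generalized overlap weights.

Write the multinomial logistic model as $e_k\propto r_k\exp(-\Delta_k)$, where $\Delta_k(x)=\tilde x^T\gamma_k$ and $\sum_kr_k\gamma_k=0$. The weights are

$$
w_k=\frac{H_r(e)}{e_k}=\frac{\exp(\Delta_k)}{r_k\sum_jr_j\exp(\Delta_j)}\in(0,r_k^{-2}).
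$$

Following the idea of [9], we choose $\gamma$ to solve

$$
\sum_{i:Z_i=1}w_1(X_i)\tilde X_i=\dots=\sum_{i:Z_i=K}w_K(X_i)\tilde X_i . \tag{5}
$$

For $K\ge3$ and $p\ge2$, Proposition 4 shows that no loss generates these equations. Existence of a solution therefore needs a separate argument.

**Proposition 6** (Recentered overlap weights).

*(a) Suppose that, for every $\gamma$, the covariates of the patients with $\Delta_{Z_i}(X_i)=\max_k\Delta_k(X_i)$ affinely span $\mathbb R^p$. Then (5) has a solution.*

*(b) Under the sampling assumptions of Section 4.1, with probability tending to one, (5) has exactly one solution. The resulting estimator is efficient.*

*(c) For $K=2$, (5) is solved by a logistic regression of $1\{Z_i=1\}$ on $X_i$ with case weights $r_{Z_i}^{-2}$, whenever that fit exists. If $\hat\pi_i$ are its fitted values, the weights are proportional to $1-\hat\pi_i$ in arm 1 and to $\hat\pi_i$ in arm 2.*

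For two arms, then, supplying case weights to the logistic fit is enough to repair OW. The same case weights appear in Lin's "tyranny of the minority" regression [2].

## 5 Numerical illustrations

All values in this section are exact calculations or evaluations of (4).

**Failure of exact balance.** Consider 23 patients in three arms, with one covariate and the following counts.

| | $x=-1$ | $x=0$ | $x=1$ |
|---|---|---|---|
| Arm 1 | 2 | 1 | 5 |
| Arm 2 | 1 | 5 | 1 |
| Arm 3 | 4 | 3 | 1 |

The multinomial logistic score equations are solved by $\hat e(x)\propto(2^x,1,2^{-x})$. The unweighted means of $x$ are $3/8$, $0$ and $-3/8$. With generalized overlap weights they become $-9/46$, $0$ and $0$.

**Cost of unequal allocation.** The next table gives $\varphi$ for the generalized overlap weights. It also gives the worst ratio in Proposition 5(b) over pairs of arms. Both quantities equal 1 for the recentered weights.

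| Allocation | 1:1 | 3:2 | 2:1 | 7:3 | 3:1 | 1:1:1 | 2:1:1 | 2:2:1 |
|---|---|---|---|---|---|---|---|---|
| $\varphi$ | 1 | 1.17 | 1.50 | 1.76 | 2.33 | 1 | 1.36 | 1.56 |
| Worst ratio | 1 | 1.17 | 1.50 | 1.76 | 2.33 | 1 | 1.02 | 1.25 |

The simulations in the main text of [6] pair 7:3 allocation only with a homogeneous effect, so the loss is not visible there. Their heterogeneous model has $\sigma_k^2=2$ and $(s_1-s_2)^T\Sigma(s_1-s_2)=5.625$. At 7:3 allocation, (4) gives 15.15 for IPW and recentered OW, and 19.43 for OW, an increase of 28%.

## 6 Discussion

Two-arm OW combines a logistic model, maximum likelihood, bounded weights and exact balance. With three or more arms, in the setting of Section 3, these properties come apart. Keeping maximum likelihood leads to the linear model (3). Keeping the logistic model and minimizing some other loss leads to exponential weights. The recentered weights keep the model, boundedness and balance, and they are efficient, but they give up optimization.

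The results have several limits. Proposition 2 does not cover a single covariate or discrete covariates, and saturated models for a categorical covariate balance trivially. Beyond Propositions 1 and 3(c), we have not classified schemes with surplus parameters. Proposition 6 gives uniqueness only in large samples. Our efficiency results are first-order, and we have not compared the efficient schemes in small trials.

## Appendix A: Proofs for Sections 2 and 3

### A.1 Proof of Proposition 1

Suppose (a) and (b) hold. At a stationary point, $\sum_i(h/e_{Z_i})\tilde X_i^Tu_{Z_i}=0$ whenever $\sum_ku_k=0$. Hence the sums $\sum_{i:Z_i=k}(h/e_k)\tilde X_i$ agree across arms, which gives exact balance.

For the converse, fix $\theta$. Let $\mathcal L$ be the vector space of finitely supported signed measures $\nu$ on $\mathcal X\times\{1,\dots,K\}$ with $\int\nabla_\theta\ell\,d\nu=0$. By (S1), it contains $\nu_x=\sum_ke_k(x)\delta_{(x,k)}$ for each $x$. Let $W_k(\nu)$ and $M_k(\nu)$ be the integrals of $w_k$ and $w_kx$ over arm $k$. We first show that

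$$
M_k(\nu)W_l(\nu)=M_l(\nu)W_k(\nu)\qquad\text{for all }\nu\in\mathcal L. \tag{A1}
$$

Take $S$ from (S2), and a finite set $T\supset S$ containing the covariate values in the support of $\nu$. Put

$$
\nu_0=\sum_{x\in S}\nu_x+\varepsilon\sum_{x\in T}\nu_x .
$$

For small $\varepsilon>0$ and then small $|t|$, the measure $\nu_0+t\nu$ is positive on $T\times\{1,\dots,K\}$. Its integrated loss is stationary at $\theta$, with positive definite Hessian.

Approximate this measure by measures with positive rational masses on the same set. After scaling, these are samples. By the implicit function theorem they have fits converging to $\theta$. Exact balance and continuity give (A1) at $\nu_0+t\nu$. The coefficient of $t^2$ gives (A1) at $\nu$.

Now apply (A1) to $\nu_x+\nu_y$ with $x\ne y$. It says that all arms give the same convex combination of $x$ and $y$. Hence $e_k(x)w_k(x)/\{e_k(y)w_k(y)\}$ does not depend on $k$, which is (a).

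Fix a reference point $x^\circ$ and normalize so that $w_k=h/e_k$ and $h(x^\circ;\theta)=1$. This normalization is smooth in $\theta$, and we keep it throughout Appendix A. Apply (A1) to $\nu+t\nu_x$. The coefficient of $t$ gives

$$
M_k(\nu)-M_l(\nu)=x\{W_k(\nu)-W_l(\nu)\}\qquad\text{for every }x\in\mathcal X.
$$

Both sides must therefore vanish. So each function in (b) integrates to zero against every $\nu\in\mathcal L$. A linear functional that vanishes on the common kernel of finitely many others is a combination of them, which proves (b). The functions in (b) form a space of dimension $(K-1)(p+1)$, which gives the bound on $m$. ∎

### A.2 Proof of Proposition 2

If (2) holds, stationarity under the constraint $\sum_k\beta_k=0$ says that the sums $\sum_{i:Z_i=k}L'_{k,X_i}\tilde X_i$ agree. This is exact balance.

For the converse we use an integrability argument of a kind that is classical in web geometry [19]. Below, $d$ is the exterior derivative on $\Theta$.

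By Proposition 1 and minimality, the components of $\nabla_\theta\ell$ form a basis of the space in Proposition 1(b). Hence

$$
d\ell(x,k)=w_k(x)\sum_{a=0}^p\tilde x_a\,\omega_k^a,\qquad \sum_k\omega^a_k=0, \tag{A2}
$$

where the one-forms $\omega_k^a$ with $k<K$ are a basis of the cotangent space at each point. In particular, for each fixed $k$, the forms $\omega_k^0,\dots,\omega_k^p$ are independent. They are smooth, as one sees by evaluating (A2) at $p+1$ affinely independent values of $x$.

*Step 1: for each $k$ there is a smooth one-form $\alpha_k$ with $d\omega_k^a=\alpha_k\wedge\omega_k^a$ for all $a$.*

Drop the index $k$ and put $\omega(\xi)=\sum_a\xi_a\omega^a$. By (A2), $\omega(\tilde x)$ is a nonzero multiple of an exact form, so $\omega(\tilde x)\wedge d\omega(\tilde x)=0$. This expression is a homogeneous quadratic in $\tilde x$, and $\mathcal X$ is open. Therefore $\omega(\xi)\wedge d\omega(\xi)=0$ for all $\xi\in\mathbb R^{p+1}$.

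Work at a single point of $\Theta$. The diagonal terms of this identity give $d\omega^a=\alpha^a\wedge\omega^a$ for some covectors $\alpha^a$. The cross terms give $(\alpha^a-\alpha^{a'})\wedge\omega^a\wedge\omega^{a'}=0$. Hence, for $a\neq a'$,

$$
\alpha^a-\alpha^{a'}=\lambda_{aa'}\omega^a-\lambda_{a'a}\omega^{a'}
$$

for some scalars. Summing around a triple of distinct indices $a,a',a''$ gives $\lambda_{aa'}=\lambda_{aa''}$. Call this common value $\lambda_a$. Then $\alpha=\alpha^a-\lambda_a\omega^a$ does not depend on $a$, and $d\omega^a=\alpha\wedge\omega^a$. These linear equations determine $\alpha$ uniquely, so $\alpha$ is smooth.

*Step 2: the forms $\alpha_k$ coincide.*

Differentiating $\sum_k\omega_k^a=0$ gives $\sum_{k<K}(\alpha_k-\alpha_K)\wedge\omega_k^a=0$. Wedge this with all $\omega_j^a$ for $j<K$, $j\ne k$. It follows that $\alpha_k-\alpha_K$ lies in the span of $\omega_1^a,\dots,\omega_{K-1}^a$. The spans for $a=0$ and $a=1$ meet only in zero. So all $\alpha_k$ equal one form $\alpha$.

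*Step 3: integration.*

Differentiating $d\omega_1^a=\alpha\wedge\omega_1^a$ gives $d\alpha\wedge\omega_1^a=0$ for all $a$. A two-form divisible by three independent one-forms is zero. Since $p+1\ge3$, we get $d\alpha=0$.

Locally, then, $\alpha=d\log\rho$ with $\rho>0$, and each $\omega_k^a/\rho$ is closed. Write $\omega_k^a=\rho\,d\beta_k^a$, choosing the constants so that $\sum_k\beta_k=0$. These functions are local coordinates, and

$$
d\ell(x,k)=\rho\,w_k(x)\,d(\tilde x^T\beta_k).
$$

On a neighborhood that is convex in these coordinates, $\ell(x,k)$ is therefore a function $L_{k,x}$ of $\tilde x^T\beta_k$ alone, with

$$
L'_{k,x}(\tilde x^T\beta_k)=\rho\,h(x)/e_k(x). \tag{A3}
$$

This proves (2). ∎

### A.3 Proof of Proposition 3

We use the following fact. If $f$ and $x_1f$ are both affine on $\mathcal X$, where $x_1$ is the first coordinate, then $f$ is constant.

**(a)** By Proposition 2, $e_1=\exp\{-L_{1,x}(\tilde x^T\beta_1)\}$. Put $\beta=-\beta_1$. Then (A3) gives $h\propto F_x'$. Conversely, the score equations of such a model are the balance equations.

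For a common link $F$, Proposition 1(b) says that $h/F'$ and $x_1h/F'$ are affine. So $h\propto F'$.

**(b)** Fix $x$. Locally $e_k=f_k(\eta_k)$, where $f_k=\exp(-L_{k,x})$ and $\eta_k=\tilde x^T\beta_k$. The identity $\sum_kf_k(\eta_k)=1$ holds on an open subset of the hyperplane $\sum_k\eta_k=0$. Therefore $f_k'(\eta_k)=f_l'(\eta_l)$ for all $k$ and $l$.

Since $K\ge3$, we can vary $\eta_k$ while fixing $\eta_l$. So $f_k''=0$. By (A3), $\rho h(x)=-f_k'$ is locally constant in $\theta$. Dividing by its value at $x^\circ$ shows that $h(x;\theta)$ is locally constant in $\theta$. As $\Theta$ is connected, $h(x;\theta)=h_0(x)$.

Now (A2) reads $de_k(x)=-h_0(x)\sum_a\tilde x_a\omega_k^a$. Integrating along a path from $\theta_0$ gives (3). Conversely, under (3) and minimality, (S2) makes $\theta\mapsto(B_k)$ a local diffeomorphism. The score equations are then the balance equations.

For the last assertion, take $\theta_0$ with zero slopes. There $e$ is constant in $x$, and its $\theta$-derivatives are affine in $x$. By (3), $h_0$ and $x_1h_0$ are affine, so $h_0$ is constant.

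**(c)** Let $\Phi$ be the space of log odds, of dimension $D$. Every combination of scores has the form $(x,k)\mapsto f_k(x)-\sum_je_j(x)f_j(x)$ with $f_j\in\Phi$. Its differences between arms thus lie in $\Phi$.

Suppose the scheme is exactly balancing. Apply Proposition 1(b) with $u_1=-u_2=(1,0,\dots,0)^T$ and the other $u_k=0$. Comparing arms 1 and 2 with arm 3 shows that $w_1,w_2\in\Phi$ for every $\theta$.

For $t=1,2,\dots$, choose $\theta$ with $e_1/e_2=\exp(tx_1)$. This gives positive functions $w_1^t$ and $w_2^t=\exp(tx_1)w_1^t$ in $\Phi$.

Take $D^2+1$ points with distinct first coordinates. Pass to a subsequence along which every ratio $w_k^t(x)/w_k^t(y)$ between these points converges in $[0,\infty]$. Call $x$ and $y$ equivalent for arm $k$ if the limit is finite and positive.

Each arm has at most $D$ equivalence classes. Indeed, evaluations at $D+1$ points satisfy a nontrivial linear relation on $\Phi$. If the points were pairwise inequivalent, one nonzero term of this relation would dominate all the others, which is impossible.

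Hence two of the points, $x$ and $y$, are equivalent for both arms. Then $\exp\{t(x_1-y_1)\}$ has a finite positive limit, a contradiction. ∎

### A.4 Proof of Proposition 4

**(a)** Work in the coordinates of Proposition 2, and put $g_{k,x}=\log L'_{k,x}$. By (A3),

$$
g_{k,x}(\tilde x^T\beta_k)-g_{l,x}(\tilde x^T\beta_l)=\tilde x^T(b_l-b_k).
$$

Choose a third arm $j$. Differentiate in the direction that adds $v$ to $\beta_k$ and subtracts $v$ from $\beta_j$. This gives

$$
g'_{k,x}(\tilde x^T\beta_k)\,\tilde x^Tv=\tilde x^TAv
$$

for a matrix $A$ that does not depend on $x$ or $v$. Thus every $\tilde x$ is an eigenvector of $A^T$. Since $\mathcal X$ is open, $A$ is a multiple of the identity.

So $q_k=g'_{k,x}(\tilde x^T\beta_k)$ does not depend on $x$. Its differential is a multiple of $d(\tilde x^T\beta_k)$ for every $x$, and is therefore zero. We conclude that

$$
d\log\{\rho h(x)/e_k(x)\}=q_k\,d(\tilde x^T\beta_k)
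$$

with constants $q_k$.

If some $q_k=0$, then $d\log(\rho h)=d\log e_k$. Otherwise, divide by $q_k$ and sum over $k$ to get

$$
\Big(\sum_kq_k^{-1}\Big)d\log(\rho h)=\sum_kq_k^{-1}\,d\log e_k .
$$

The factor on the left is nonzero. If it were zero, the right side would be the differential of a nontrivial contrast of the $\tilde x^Tb_k$, which does not vanish.

In either case there are constants $c_k$ summing to one with

$$
d\log h(x)=\sum_kc_k\,d\log\{e_k(x)/e_k(x^\circ)\}.
$$

These constants are unique, again because nontrivial contrasts of the $(\tilde x-\tilde x^\circ)^Tb_k$ have nonzero differential for $x\neq x^\circ$. So they agree on overlapping neighborhoods. Integrating over $\Theta$ proves (a).

**(b)** Taking zero slopes shows that $h_0$ is constant. Any two interior points of the simplex occur as $e(x;\theta)$ and $e(y;\theta)$ for some $\theta$. Hence $H(e)/\prod_ke_k^{c_k}$ is constant.

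Let $e_k\to0$ while the other coordinates stay bounded away from zero. Boundedness of $H/e_k$ requires $c_k\ge1$, and this cannot hold for all $k$. The generalized overlap weights are bounded by one, so they are excluded.

**(c)** Put $\beta_k=-c_k(b_k-\sum_jc_jb_j)$. These vectors sum to zero and form global linear coordinates. The loss equals $c_k\exp(\tilde x^T\beta_k/c_k)$, and its derivative in $\tilde x^T\beta_k$ is $H(e)/e_k$. Condition (S1) follows from $\sum_k\beta_k=0$, and (S2) follows from strict convexity of the exponential. The scheme has the form (2). ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Proposition 5

**(a)** We may assume $E(X)=0$. Finite second moments give $\max_i\|X_i\|=o_p(N^{1/2})$. So the linear predictors converge uniformly to $\eta_0$. Also,

$$
N^{-2}\sum_i\|\tilde X_i\|^2\big(\|\tilde X_i\|+|Y_i|\big)=o_p(N^{-1/2}),
$$

which bounds all second-order Taylor remainders below.

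Let $J=G'(\eta_0)$, and let $\Psi$ have columns $\psi(\eta_0,k)$. Then $\Psi r=0$ and $\Psi$ has rank $K-1$. So $\Psi$ is injective on vectors whose entries sum to zero. Differentiating $\sum_kG_k(\eta)\psi(\eta,k)=0$ gives $\sum_kr_k\partial_\eta\psi(\eta_0,k)=-\Psi J$.

Expanding the estimating equation now shows that the $j$th row $\delta_j^T$ of $J(\hat B-B_0)$ satisfies

$$
\delta_j=\{E(\tilde X\tilde X^T)\}^{-1}\frac1N\sum_i\tilde X_i\,(1\{Z_i=j\}-r_j)+o_p(N^{-1/2}).
$$

Uniformly in $i$,

$$
\frac{r_kH\{\hat e(X_i)\}}{H(r)\,\hat e_k(X_i)}=1+\tilde X_i^T\Big(\sum_j\frac{c_j\delta_j}{r_j}-\frac{\delta_k}{r_k}\Big)+O_p(N^{-1})\|\tilde X_i\|^2 .
$$

Substitute this in (1), and use $E[\{Y(k)-\mu_k\}\tilde X]=(0,s_k^T\Sigma)^T$. With $\epsilon_{ik}=Y_i(k)-\mu_k-s_k^TX_i$, we obtain

$$
\hat\mu_k-\mu_k=\frac1N\sum_i\Big\{\frac{1\{Z_i=k\}\,\epsilon_{ik}}{r_k}+\frac{c_{Z_i}}{r_{Z_i}}\,s_k^TX_i\Big\}+o_p(N^{-1/2}).
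$$

The residuals are uncorrelated with $X$, and $E(c_Z^2/r_Z^2)=\varphi$. The central limit theorem gives (4).

**(b)** Write $\|s\|_\Sigma^2=s^T\Sigma s$. The unadjusted variance is

$$
\frac{\sigma_k^2}{r_k}+\frac{\sigma_l^2}{r_l}+\frac{\|s_k\|_\Sigma^2}{r_k}+\frac{\|s_l\|_\Sigma^2}{r_l}.
$$

By the Cauchy–Schwarz inequality, the last two terms sum to at least $\|s_k-s_l\|_\Sigma^2/(r_k+r_l)$. This gives the upper bound. The value $(r_k+r_l)\varphi$ is attained when the residuals vanish and $s_k/r_k=-s_l/r_l\neq0$. The value 1 is attained when $s_k=s_l=0$. ∎

### B.2 Proof of Proposition 6

Give the space $\Gamma=\{\gamma:\sum_kr_k\gamma_k=0\}$ the inner product $\langle\gamma,\gamma'\rangle=\sum_kr_k\gamma_k^T\gamma'_k$. Let $T_k=N^{-1}\sum_{i:Z_i=k}w_k(X_i)\tilde X_i$. Define a continuous map $\Phi_N:\Gamma\to\Gamma$ with components $T_k-\sum_jr_jT_j$. Its zeros are the solutions of (5), and

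$$
\langle\Phi_N(\gamma),\gamma\rangle=\frac1N\sum_i g\{\Delta(X_i),Z_i\},\qquad g(\Delta,k)=\frac{\Delta_k\exp(\Delta_k)}{\sum_jr_j\exp(\Delta_j)} .
$$

By Jensen's inequality the denominator is at least one, so $g\ge-1$. If $k$ maximizes $\Delta_k$, then $g\ge\max_j\Delta_j\ge0$. Hence

$$
\langle\Phi_N(\gamma),\gamma\rangle\ge\frac1N\sum_{i\in I(\gamma)}\max_j\Delta_j(X_i)-1, \tag{B1}
$$

where $I(\gamma)$ is the set of patients whose own arm is a maximizer.

**(a)** Suppose the covariates indexed by a set $I$ affinely span $\mathbb R^p$. Then $\sum_{i\in I}\max_j\Delta_j(X_i)$ is continuous and positively homogeneous in $\gamma$, and positive for $\gamma\neq0$. There are finitely many such sets $I$. So (B1) is at least $\kappa\|\gamma\|-1$ for some $\kappa>0$. The field $\Phi_N$ therefore points outward on a large sphere, and Brouwer's theorem gives a zero.

**(b)** Let $k(\gamma,x)$ be the smallest maximizer of $\Delta_k(x)$. Consider the functions

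$$
(x,z)\mapsto 1\{z=k(\gamma,x)\}\max_j\Delta_j(x),\qquad\|\gamma\|=1 .
$$

They are products of indicators from a Vapnik–Chervonenkis class and functions that are Lipschitz in $\gamma$, with an integrable envelope. So they obey a uniform law of large numbers.

Their means are at least $\min_kr_k\cdot E\max_j\Delta_j(X)$. This is bounded away from zero on the unit sphere because $\Sigma$ is nonsingular. By (B1), with probability tending to one, a zero exists and all zeros lie in a fixed ball.

On this ball, $\Phi_N$ and its derivative converge uniformly in probability to $\Phi=E\Phi_N$ and its derivative, since the weights and their derivatives in $\Delta$ are bounded. We have $\Phi(0)=0$. For $\gamma\ne0$,

$$
\langle\Phi(\gamma),\gamma\rangle=E\Big[\frac{d}{dt}\log\sum_kr_k\exp\{t\Delta_k(X)\}\Big|_{t=1}\Big]>0 .
$$

The inequality holds because, whenever $\Delta(X)\neq0$, the logarithm is strictly convex in $t$ with derivative zero at $t=0$. Thus all zeros of $\Phi_N$ converge to $0$ in probability.

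The derivative of $\Phi$ at $0$ sends $\gamma_k$ to $E(\tilde X\tilde X^T)\gamma_k$, and is invertible. So, with probability tending to one, $\|\Phi_N(\gamma)-\Phi_N(\gamma')\|\ge\kappa'\|\gamma-\gamma'\|$ on a fixed small ball about $0$, for some $\kappa'>0$. The zero is therefore unique. Since $\Phi_N(0)=O_p(N^{-1/2})$, it is $O_p(N^{-1/2})$.

Proposition 5 now applies, with $\psi(\eta,k)$ having components $w_k(\eta)(1\{k=j\}-1\{k=K\})$ for $j<K$. Since $H_r$ has $c=r$, the estimator is efficient.

**(c)** Put $\pi=r_2\exp(\Delta_2)/\sum_jr_j\exp(\Delta_j)$. Its logit is an unrestricted affine function of $x$. We have $w_1=(1-\pi)/r_1^2$ and $w_2=\pi/r_2^2$. So (5) reads

$$
\sum_ir_{Z_i}^{-2}\,(1\{Z_i=1\}-\pi_i)\,\tilde X_i=0,
$$

which is the score equation of the weighted logistic regression. ∎
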